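# A Short Convergence Proof for Stochastic Softmax Policy Gradient with Exponential Step-Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic softmax policy gradient (PG) with exponentially decreasing step-sizes. The main theorem of Lu, Aghaei, Raj and Vaswani (2024) gives this method a bound that interpolates between an $\tilde O(1/\epsilon)$ and an $\tilde O(1/\epsilon^3)$ rate. We prove the bound in two short steps: a one-step inequality, and a telescoping sum for one potential function. The proof needs no division into phases, no auxiliary lemmas on the step-sizes, and no restriction on the initial step-size. For bandits and tabular Markov decision processes (MDPs), we recover the theorem with its published constants. For a general objective, one published constant omits a smoothness factor. We restore this factor and show that the statement is false without it. Finally, the same one-step inequality gives the fast rate for every initial step-size once the horizon is long enough.

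## 1 Introduction

Softmax PG converges to an optimal policy when exact gradients are available, even though its objective is not concave (Mei et al., 2020). With sampled gradients, Yuan et al. (2022) obtained an $\tilde O(1/\epsilon^3)$ rate, and Mei et al. (2023) used a strong growth condition (SGC) to derive faster rates for bandits. Both set the step-size using unknown properties of the environment. Lu et al. (2024) avoided this with the exponential schedule of Li et al. (2021) and Vaswani et al. (2022). Their main result (Theorem 5) shows that this schedule adapts to the unknown SGC constant.

Their proof first controls the gradient between iterates by an infinite sequence of nested integrals. It then divides the run into two phases, unrolls a recursion in each, estimates the resulting products and geometric sums, and joins the two bounds. We know of no other proof of this theorem. The closest alternative is the generalized Chung's lemma of Jiang et al. (2024), which treats related recursions under uniform smoothness. For exponential step-sizes, it also splits the run and requires an additional extension lemma. Our aim is a proof that treats all iterations alike.

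**Contribution 1**: In Section 3.2, we recover the interpolation bound from the potential $\delta_t e^{-\lambda\eta_t}$, where $\delta_t$ is the expected sub-optimality and $\eta_t$ is the step-size. The entire proof is Appendix A.1. It uses only Taylor's theorem and the Grönwall and Cauchy–Schwarz inequalities. The same potential gives the bounded-variance result of Lu et al. (2024, Theorem 3).

**Contribution 2**: We show that the published statement needs a correction for general objectives (Proposition 1), but holds unchanged for bandits and MDPs (Corollary 1). The latter uses a short proof of the SGC that improves its dependence on the reward gap from $1/\Delta^2$ to $1/\Delta$.

**Contribution 3**: In Section 3.3, we obtain an $O(\ln T/(\mu T))$ bound on the last iterate without analyzing the large steps at all.

## 2 Problem Setup & Background

Consider a discounted MDP with $S$ states, $A\ge2$ actions, rewards in $[0,1]$, discount factor $\gamma$ and an initial distribution $\rho$ of full support. The softmax policy is $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, and the objective is $f(\theta)=V^{\pi_\theta}(\rho)$. With $d^{\pi_\theta}_\rho$ the discounted state distribution,

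$$[\nabla f(\theta)]_{s,a}=\frac{d^{\pi_\theta}_\rho(s)}{1-\gamma}\,\pi_\theta(a|s)\,\big[Q^{\pi_\theta}(s,a)-V^{\pi_\theta}(s)\big].$$

We treat a bandit with mean rewards $r$ as the case $S=1$, $\gamma=0$, $Q=r$.

As in Lu et al. (2024), the theorems concern an abstract objective. Throughout, $f$ is twice continuously differentiable, $f^*:=\sup f$ is finite, and $f$ is *$L$-smooth*, meaning that $\|\nabla^2f\|\le L$. Unmarked norms are Euclidean or operator norms. We use two further properties, each required at every $\theta$:

- *$L_1$ non-uniform smoothness*: $\|\nabla^2f(\theta)\|\le L_1\|\nabla f(\theta)\|$.
- The *non-uniform Łojasiewicz condition*: $\|\nabla f(\theta)\|\ge C(\theta)\,[f^*-f(\theta)]$, where $C(\theta)>0$.

Table 1 lists the known constants. They are needed only to specialize the theorems to bandits and MDPs.

| Setting | $L$ | $L_1$ | $C(\theta)$ |
|---|---|---|---|
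| Bandits | $5/2$ | $3$ | $\pi_\theta(a^*)$ |
| MDP | $\frac{8}{(1-\gamma)^3}$ | $\Big[3+\frac{2C_\infty-(1-\gamma)}{(1-\gamma)\gamma}\Big]\sqrt S$ | $\frac{\min_s\pi_\theta(a^*(s)\mid s)}{\sqrt S\,\Vert d^{\pi^*}_\rho/d^{\pi_\theta}_\rho\Vert_\infty}$ |

*Table 1: Constants from Mei et al. (2020, Lemmas 2, 3, 7 and 8) and Mei et al. (2021b, Lemmas 2 and 6), in the form used by Lu et al. (2024). Here $a^*$ denotes the optimal action and $C_\infty:=\max_\pi\|d^\pi_\rho/\rho\|_\infty\ge1$. In both rows, $L_1\ge3$.*

## 3 Policy Gradient in the Stochastic Setting

We describe the algorithm in Section 3.1, state the interpolation bound in Section 3.2, and sharpen the resulting rate in Section 3.3.

### 3.1 Stochastic Softmax Policy Gradient

Fix an initial point $\theta_1$, a horizon $T$, and parameters $\eta_0>0$ and $1\le\beta<T$.

**Update 1** (Stochastic PG, Exponential Step-Sizes). $\theta_{t+1}=\theta_t+\eta_tg_t$, where $\eta_t=\eta_0\alpha^t$ and $\alpha=(\beta/T)^{1/T}$.

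We write $\delta_t:=\mathbb E[f^*-f(\theta_t)]$ and $\ell:=\ln(T/\beta)$. Since $\alpha=e^{-\ell/T}$, we have $1-\alpha\le\ell/T$. Let $\mathbb E_t$ denote expectation given the history before $g_t$ is drawn. We ask that the estimates be unbiased, bounded, and satisfy the SGC:

$$\mathbb E_t[g_t]=\nabla f(\theta_t),\qquad \|g_t\|\le B,\qquad \mathbb E_t\|g_t\|^2\le\varrho\,\|\nabla f(\theta_t)\|. \tag{1}$$

The standard example is the importance sampling estimator (Mei et al., 2021a). At $\theta=\theta_t$, it draws $a_s\sim\pi_\theta(\cdot|s)$ in each state and sets

$$g_t(s,\cdot)=\frac{d^{\pi_\theta}_\rho(s)}{1-\gamma}\,Q^{\pi_\theta}(s,a_s)\,\big[\mathbf e_{a_s}-\pi_\theta(\cdot|s)\big], \tag{2}$$

where $\mathbf e_a$ is a standard basis vector. For bandits, the observed reward in $[0,1]$ replaces $Q$.

### 3.2 Theoretical Convergence

The following theorem is proved in Appendix A.1.

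**Theorem 1.** *Let $\epsilon\in(0,1)$. Assume that (i) $f$ is $L_1$ non-uniform smooth, (ii) $f$ satisfies the non-uniform Łojasiewicz condition, and (iii) $\mathbb E[C(\theta_t)^{-2}]\le1/\mu$ for some $\mu>0$ and all $t\le T$. Run Update 1 with estimates satisfying (1) and any $\eta_0>0$. Then either $\min_{t\le T}\delta_t<\epsilon$, or*

$$\delta_{T+1}\le\delta_1\,C_1\exp\Big(-\frac{\alpha\,\epsilon\,T}{\kappa\,\ell}\Big)+\frac{C_2}{\epsilon^2\,T^2}\sum_{t<T_0}\delta_t. \tag{3}$$

*The sum is over the iterations $t\in\{1,\dots,T\}$ with $t<T_0$, and*

$$\kappa:=\frac2{\mu\eta_0},\qquad R:=\varrho\,L_1e^{L_1B\eta_0},\qquad T_0:=T\max\Big\{\frac{\ln(R\eta_0)}{\ell},0\Big\},$$

$$C_1:=\exp\Big(\frac{2\beta}{\kappa\ell}\Big),\qquad C_2:=C_1\,\frac{16\,R\,L\,\ell^2}{e^2\alpha^2\mu^2}.$$

The idea is that an exponential step-size falls by a fixed fraction of itself at each iteration. For a suitable $\lambda$, the contraction of $\delta_t$ therefore pays for the growth of the weight $e^{-\lambda\eta_t}$. The same weight makes the noise coefficient $\eta_t^2$ uniformly small, because $x^2e^{-x}$ is bounded. Hence $\delta_te^{-\lambda\eta_t}$ telescopes over the whole run.

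Several ingredients are borrowed. Combining non-uniform smoothness with the SGC is due to Mei et al. (2023), and the Grönwall estimate is standard for this type of smoothness (Zhang et al., 2020). The Cauchy–Schwarz step and the bound on the gradient at large steps follow Lu et al. (2024). Linearizing with $\epsilon$ follows Yuan et al. (2022). The bound on $x^2e^{-x}$ is used in the unrolled analyses of Li et al. (2021) and Vaswani et al. (2022). The potential is a discrete integrating factor that replaces this unrolling.

**Comparison with the published statement.** Theorem 5 of Lu et al. (2024) assumes $\eta_0<1/(L_1^2B)$. Its $\mu$, as defined in its proof, is $1/\mathbb E[(\inf_tC(\theta_t))^{-2}]$, which satisfies (iii). It asserts (3) with $\ln T$ in place of $\ell$ in the decaying exponential, and with $C_2$ and $T_0$ replaced by

$$\bar C_2:=C_1\,\frac{16\,\varrho\,L\,\kappa^2\ell^2}{e^2\alpha^2},\qquad \bar T_0:=T\max\Big\{\frac{\ln(\varrho\eta_0)}{\ell},0\Big\}. \tag{4}$$

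Our first term is no larger, because $\ell\le\ln T$. Our $C_2$ is the constant in the last line of their proof, with $R$ in place of $\varrho$. Under their step-size restriction, $C_2/\bar C_2=R\eta_0^2/(4\varrho)<e/4$ whenever $L_1,B\ge1$, as holds for bandits and MDPs.

The substantive difference is that $T_0$ contains $R$ rather than $\varrho$. Their proof discards the positive factor $L_1/(1-L_1B\eta_0)$ on the grounds that it is less than one. When that is so, $e^x\le1/(1-x)$ gives $R\le\varrho$, and hence $T_0\le\bar T_0$. However, the factor exceeds one whenever $L_1\ge1$. The next result, proved in Appendix A.2, shows that it cannot be discarded in general.

**Proposition 1.** *There is a one-dimensional instance that satisfies the assumptions of Theorem 1 and $\eta_0<1/(L_1^2B)$, but violates the bound with constants (4). It still does so if $\varrho$ in (4) is increased to $L_1\varrho/40$.*

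For bandits and MDPs, no correction is needed. Let $\Delta>0$ be a constant lower bound on $|Q^{\pi_{\theta_t}}(s,a)-Q^{\pi_{\theta_t}}(s,a')|$ over all iterates, states and $a\ne a'$. For bandits, this is the smallest gap between mean rewards. For MDPs, such a bound is implicit in treating the published $\varrho$ as a constant. The following is proved in Appendix A.3.

**Corollary 1.** *Consider a bandit or tabular MDP with the estimator (2), the constants of Table 1, $B=\sqrt{2S}/(1-\gamma)^2$, and $\mu$ as in (iii). If $\eta_0<1/(L_1^2B)$, then Theorem 1 holds with the published constants (4), evaluated at the published SGC constant*

$$\bar\varrho=\frac{8A^{3/2}}{\Delta^2}\quad\text{(bandits)},\qquad \bar\varrho=\frac{4A^{3/2}S^{1/2}}{(1-\gamma)^4\Delta^2}\quad\text{(MDPs)}.$$

### 3.3 Faster Rates

Treating $\mu$ as a constant, (3) gives an $\tilde O(1/\epsilon)$ rate when $T_0=0$. For bounded $f$, it gives an $\tilde O(1/\epsilon^3)$ rate in general. If only the rate is of interest, a direct argument (Appendix A.4) gives more.

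**Theorem 2.** *Under the assumptions of Theorem 1, if $T\ge2\beta\max\{1,R\eta_0\}$, then*

$$\delta_{T+1}\le6\max\Big\{\frac1{\eta_0},R\Big\}\,\frac{\ln(T/\beta)}{\mu\,T}.$$

Thus the fast end of the interpolation does not require choosing $\eta_0$ according to $\varrho$. For bandits with $\eta_0=1/18$, Lemma 1 in Appendix A.5 gives $R\le8\sqrt A/\Delta$.

## 4 Discussion

We derived the interpolation theorem from one inequality and one potential, corrected its general form, and confirmed its published form for bandits and MDPs. As in Lu et al. (2024), all rates are expressed in terms of $\mu$. This quantity depends on the run, and so on $T$ and $\eta_0$, and we do not bound it uniformly in $T$. The distinction matters: large constant step-sizes can cause polynomial regret (Baudry et al., 2025), and the $\mu$-free regret bound of Lattimore (2026) uses a gap-dependent step-size. Controlling $\mu$ under the exponential schedule is a natural next problem.

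# Supplementary Material

**Organization of the Appendix.** Appendix A.1 proves the main theorem and depends on no other part of the appendix. Appendices A.2–A.4 prove the remaining statements of Section 3. Appendix A.5 verifies (1) for bandits and MDPs.

## A Proofs in Section 3

### A.1 Proof of Theorem 1

The iterates up to time $T+1$ lie in a bounded set, so the expectations below are finite.

**Step 1: one iteration.** Let $\varphi(u):=\|\nabla f(\theta_t+u\eta_tg_t)\|$ for $u\in[0,1]$. By (i) and $\|\eta_tg_t\|\le B\eta_0$,

$$\varphi(u)\le\varphi(0)+L_1B\eta_0\int_0^u\varphi(v)\,dv.$$

Grönwall's inequality gives $\varphi(u)\le e^{L_1B\eta_0}\varphi(0)$. By (i) again, the Hessian has norm at most $(R/\varrho)\|\nabla f(\theta_t)\|$ between $\theta_t$ and $\theta_{t+1}$. Put $G_t:=\mathbb E\|\nabla f(\theta_t)\|^2$. Taylor's theorem and (1) yield

$$\delta_{t+1}\le\delta_t-\eta_tG_t+\frac{R\eta_t^2}2G_t=\delta_t-\frac{\eta_t}2G_t+\frac{\eta_t}2(R\eta_t-1)\,G_t.$$

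Moreover,

$$\mu\,\delta_t^2\le G_t\le2L\,\delta_t. \tag{5}$$

The lower bound follows from (ii), Cauchy–Schwarz and (iii), since $\delta_t\le\mathbb E[\|\nabla f(\theta_t)\|/C(\theta_t)]\le\sqrt{G_t/\mu}$. The upper bound follows from $f^*\ge f(\theta+\nabla f(\theta)/L)\ge f(\theta)+\|\nabla f(\theta)\|^2/(2L)$.

Since $R\eta_t>1$ exactly when $t<T_0$, we obtain

$$\delta_{t+1}\le\delta_t-\frac{\mu\eta_t}2\,\delta_t^2+\eta_t^2\,b_t,\qquad b_t:=RL\,\delta_t\,\mathbb 1\{t<T_0\}. \tag{6}$$

**Step 2: the potential.** Suppose that $\delta_t\ge\epsilon$ for all $t\le T$, and set

$$\lambda:=\frac{\mu\epsilon T}{2\ell},\qquad\Phi_t:=\delta_t\,e^{-\lambda\eta_t}.$$

From $1-\alpha\le\ell/T$ we get $\lambda(\eta_t-\eta_{t+1})\le\mu\epsilon\eta_t/2$. Using (6), $1-x\le e^{-x}$, and $x^2e^{-x}\le4/e^2$ for $x\ge0$,

$$\Phi_{t+1}\le\big(\delta_te^{-\mu\epsilon\eta_t/2}+\eta_t^2b_t\big)e^{-\lambda\eta_{t+1}}\le\Phi_t+b_t\,\eta_t^2e^{-\alpha\lambda\eta_t}\le\Phi_t+\frac{4\,b_t}{(e\alpha\lambda)^2}.$$

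Summing over $t=1,\dots,T$ gives

$$\delta_{T+1}\le e^{\lambda\eta_{T+1}}\Big[\delta_1e^{-\lambda\eta_1}+\frac{16\,\ell^2}{e^2\alpha^2\mu^2\epsilon^2T^2}\sum_{t=1}^Tb_t\Big]. \tag{7}$$

Finally, $\lambda\eta_1=\alpha\epsilon T/(\kappa\ell)$ and $\lambda\eta_{T+1}=\alpha\epsilon\beta/(\kappa\ell)\le\ln C_1$, so (7) implies (3). ∎

**Remark (bounded variance).** Drop (i) and (1). Assume instead that $g_t$ is unbiased with variance at most $\sigma^2$, and that $\eta_0=1/L$. Then $L$-smoothness gives $\delta_{t+1}\le\delta_t-\eta_tG_t/2+L\sigma^2\eta_t^2/2$. By (5), the recursion (6) holds with $b_t=L\sigma^2/2$. Substituting this in (7) gives Theorem 3 of Lu et al. (2024) with its published constants.

### A.2 Proof of Proposition 1

Fix $K\ge100$ and independent uniform signs $\xi_t$. Take

$$f(\theta)=\arctan(K\theta),\qquad g_t=(1+K^2\xi_t)\,f'(\theta_t),$$

with $\theta_1=1/K$, $\eta_0=20/K^6$, $T=4$, $\beta=1$ and $\epsilon=3/4$.

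Since $0<f'\le K$ and $|f''|\le Kf'$, we may take $L_1=K$, $L=K^2$, $B=K+K^3$ and $\varrho=K+K^5$. The function $C=f'/(\pi/2-f)$ is positive and continuous, and the iterates are bounded, so (ii) and (iii) hold. Both $\eta_0L_1^2B$ and $\varrho\eta_0$ are at most $40/K<1$. Hence the step-size restriction holds, and $\bar T_0=0$ even with $L_1\varrho/40$ in place of $\varrho$.

Each step moves $x=K\theta$ by at most $K\eta_0B\le40/K^2\le0.004$. So $x$ stays in $[0.98,1.02]$ during the four steps, and there $f''=-2K^2x/(1+x^2)^2\le-2K^2/5$. For $t\le4$ we have $\eta_t\ge5/K^6$, and Taylor's theorem gives

$$\mathbb E_t[f(\theta_{t+1})]-f(\theta_t)\le\eta_t\,f'(\theta_t)^2\Big(1-\frac{\eta_tK^2(1+K^4)}5\Big)\le0.$$

Thus $\delta_5\ge\dots\ge\delta_1=\pi/4>\epsilon$. On the other hand, $\alpha\epsilon T=3/\sqrt2>2$, so the bound with constants (4) would give

$$\delta_5\le\delta_1\exp\Big(\frac{2-\alpha\epsilon T}{\kappa\ln4}\Big)<\delta_1.\qquad∎$$

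**Remark.** Appendix A of Lu et al. (2024) also lists a stronger form of (i), which bounds the first-order Taylor remainder at $\theta'$ by $\frac{L_1}2\|\nabla f(\theta')\|\|\theta-\theta'\|^2$ for all $\theta,\theta'$. The example satisfies this with $L_1=34K$, so it refutes (4) under that definition too when $K\ge50000$.

To see this, let $F=\arctan$ and $D=|x-y|$. The remainder of $F$ at $y$ is at most $17F'(y)D^2$ in each of three cases. If $D\le1$, then $|F''|\le eF'(y)$ on the segment. If $1<D<|y|/2$, then $F'\le4F'(y)$ on the segment. Otherwise $1+y^2\le5D^2$, and we use $|F(x)-F(y)|\le\pi$.

### A.3 Proof of Corollary 1

By Table 1 and Lemma 1 below, Theorem 1 applies with $\varrho=2\sqrt{SA}/((1-\gamma)^3\Delta)$. It remains to compare constants. Since $\Delta\le1/(1-\gamma)$ and $A\ge2$,

$$\varrho\le\bar\varrho\qquad\text{and}\qquad\frac{2\varrho^2}B=\frac{4\sqrt2\,A\sqrt S}{(1-\gamma)^4\Delta^2}\le\bar\varrho.$$

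Since $L_1\ge3$ and $\eta_0<1/(L_1^2B)$, we also have $R\le e^{1/3}L_1\varrho$.

- *The threshold.* We have $R^2\eta_0\le e^{2/3}\varrho^2/B\le\bar\varrho$, because $e^{2/3}<2$. Thus $(R\eta_0)^2\le\bar\varrho\eta_0$ and $T_0\le\bar T_0/2$. Every index in the sum in (3) therefore satisfies $t+1\le2t<\bar T_0$, and so lies in the published range $1\le t\le\bar T_0-1$.
- *The coefficient.* We have $R\eta_0^2\le e^{1/3}\varrho/(L_1^3B^2)\le\bar\varrho/16$. Hence $C_2/\bar C_2=R\eta_0^2/(4\bar\varrho)\le1/64$. ∎

This also proves Corollary 1 of Lu et al. (2024). That bandit statement takes $\eta_0\le1/18$, uses $4\bar\varrho$ in the threshold, and has the coefficient $\frac4{25}\bar C_2$.

### A.4 Proof of Theorem 2

Let $\bar\eta:=\min\{\eta_0,1/R\}$, and let $m\ge1$ be the first index with $R\eta_m\le1$. Then $\eta_m\ge\alpha\bar\eta$. The assumption on $T$ gives $\eta_T\le\bar\eta/2$, so $m\le T$ and $\eta_{T+1}\le\alpha\bar\eta/2$.

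For $m\le t\le T$, (6) reads $\delta_{t+1}\le\delta_t-\mu\eta_t\delta_t^2/2$. We may assume that $\delta_{T+1}>0$, so these terms are positive and decreasing. As in the usual analysis with exact gradients, dividing by $\delta_t\delta_{t+1}$ gives $1/\delta_{t+1}-1/\delta_t\ge\mu\eta_t/2$. Summing,

$$\frac1{\delta_{T+1}}\ge\frac\mu2\cdot\frac{\eta_m-\eta_{T+1}}{1-\alpha}\ge\frac{\mu\,\alpha\,\bar\eta\,T}{4\,\ell}.$$

The claim follows from $\alpha\ge T^{-1/T}\ge e^{-1/e}>2/3$. ∎

### A.5 Additional Lemmas

**Lemma 1.** *The estimator (2) satisfies (1) with $B=\frac{\sqrt{2S}}{(1-\gamma)^2}$ and $\varrho=\frac{2\sqrt{SA}}{(1-\gamma)^3\Delta}$.*

*Proof.* Taking expectations in (2) gives the gradient formula of Section 2. The bound $B$ follows from $\|\mathbf e_a-p\|^2\le2$ for any probability vector $p$, together with $d^{\pi_\theta}_\rho(s)\le1$ and $0\le Q\le1/(1-\gamma)$.

For the SGC, fix a state $s$. Write $p=\pi_\theta(\cdot|s)$ and $q=Q^{\pi_\theta}(s,\cdot)$, and draw $a,a'\sim p$ independently. Then

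$$\mathbb E\|\mathbf e_a-p\|^2=1-\|p\|^2=\Pr[a\ne a']\le\frac{\mathbb E|q(a)-q(a')|}\Delta\le\frac2\Delta\sum_bp(b)\,\big|q(b)-\langle p,q\rangle\big|.$$

Multiply by $d^{\pi_\theta}_\rho(s)^2/(1-\gamma)^4$, use $d^{\pi_\theta}_\rho(s)^2\le d^{\pi_\theta}_\rho(s)$, and sum over $s$. This gives

$$\mathbb E_t\|g_t\|^2\le\frac{2\,\|\nabla f(\theta_t)\|_1}{(1-\gamma)^3\Delta}\le\frac{2\sqrt{SA}}{(1-\gamma)^3\Delta}\,\|\nabla f(\theta_t)\|.\qquad∎$$
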